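# A Tight Bound on Successive Local Search for $k$-Median Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study local search for the *$k$-median with outliers problem*, where searching on the true cost is known to fail. Suppose the search runs for $T$ rounds, each guided by its own function of the distances from the points to their nearest medians, and that these functions are fixed in advance. We show that, for any fixed swap size, the best possible guarantee is $\Theta(\Phi^{1/(T+1)})$, where $\Phi$ is the spread of the input. Chen's geometrically increasing penalties attain it. In particular, successive local search with $p$ swaps is by itself a $(5+2/p+\varepsilon)$-approximation algorithm, and no such sequence of $o(\log\Phi)$ objectives guarantees a constant factor.

## 1 Introduction

In the *$k$-median with outliers problem* (MO for short), one chooses $k$ medians and discards $m$ input points, so that the remaining points are as close to the medians as possible in total. When $m=0$, repeatedly swapping up to $p$ medians gives a $(3+2/p)$-approximation [AGK⁺04]. When $m>0$, a local optimum can be arbitrarily bad [Che08, FKRS19].

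The first constant factor approximation for MO, due to Chen [Che08], nevertheless relies on local search. It starts from a Lagrangian relaxation, which leaves one difficult case: all but $m$ of the points lie at $k+1$ locations. For this case Chen introduced *successive local search*. Distances are capped at a penalty $\varrho$, the penalty is tripled in each of $O(\log n)$ rounds, and each round starts from the local optimum of the previous one. Chen suggested that local search needs such a device to solve MO.

We make this suggestion into a quantitative question: *how many different objectives does local search need in order to solve MO?* A priori, one cleverly designed objective might suffice. It is also conceivable that no number of them suffices without the Lagrangian preprocessing.

**Related work.** Charikar *et al.* [CKMN01] introduced MO and gave a bi-criteria approximation. After Chen's work, iterative LP rounding gave the ratio $7.081+\varepsilon$ [KLS18] and then $6.994+\varepsilon$ [GMZ21], which is the best published ratio we know of. Jiang [Jia26] recently obtained $9+\varepsilon$ for $k$-means with outliers, using a primal-dual algorithm and dynamic programming. That approach may well adapt to MO, but it does not address local search.

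Apart from Chen's special case, the known constant factor guarantees for local search relax one of the two budgets. Friggstad *et al.* [FKRS19] open $(1+\varepsilon)k$ medians, and Guo *et al.* [GKLX21] discard $O(m)$ points. The latter analysis also uses penalties, and it loses a factor $1+1/p$ on them, which an exact outlier budget cannot afford.

Guiding the search by a function other than the cost is called *non-oblivious* local search [KMSV98]. It beats ordinary local search for submodular maximization [FW14] and for $k$-median without outliers [CGH⁺22]. The counterexamples of [Che08, FKRS19] concern only the true cost, and say nothing about other objectives.

**Our contribution.** We answer the question up to a constant factor, for every number of rounds.

For the upper bound, we show that successive local search needs no preprocessing. On every instance, $T$ rounds of geometrically increasing penalties give the ratio $(3+2/p)\Phi^{1/(T+1)}+2$. With slowly increasing penalties, this is a polynomial time $(5+2/p+\varepsilon)$-approximation that respects both budgets. Single swaps give $7+\varepsilon$, and double swaps already improve on [GMZ21].

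For the lower bound, we allow *any* $T$ functions of the multiset of point-to-median distances. They need not be monotone, continuous, additive, or computable. We show that the guarantee is still $\Omega(\Phi^{1/(T+1)}/k^2)$, even in ultrametrics and even if $k-1$ medians may be swapped at once. For $T=1$, this says that every such non-oblivious objective has locality gap $\Omega(n/k^4)$. As in the definition of the locality gap, the bound is for the worst local optimum that a round may return; see Definition 2.4.

Section 2 defines the model, and Section 3 states the algorithm and the results. Section 4 explains the ideas. The upper bound is proved in Section 5 and the lower bound in Section 6. Section 7 lists what remains open.

## 2 Preliminaries

The input is a multiset $P$ of $n$ points in a metric space; coincident copies count as different points. Medians are chosen from a finite set $F$ of candidates, and $F=P$ unless stated otherwise. A *solution* is a set of $k$ candidates. For a nonempty $C\subseteq F$ and $M\subseteq P$, let $\nu(C,M)=\sum_{j\in M}d(j,C)$.

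Let $d_{\min}$ and $d_{\max}$ be the smallest nonzero and the largest distance between a point and a candidate. The *spread* is $\Phi=d_{\max}/d_{\min}$. Throughout, $N=n-m$.

**Definition 2.1 (Cost and penalty cost.)** Let $A(C)$ be the sum of the $N$ smallest values of $d(j,C)$, for $j\in P$. For $\varrho>0$, let $A_\varrho(C)$ be the sum of the $N$ smallest values of $\min(d(j,C),\varrho)$. Let $\mathrm{opt}$ be the minimum of $A$ over all solutions.

**Definition 2.2 (Neighbors and the solution $H$.)** For a solution $S$, let $\mathcal N_p(S)$ be the set of solutions $S'$ with $|S'\setminus S|\le p$. In particular, $S\in\mathcal N_p(S)$. Let $H$ be a solution that maximizes the number of points at distance zero from it.

**Observation 2.3**

(i) *For $\tau\ge1$, we have $A_{\tau\varrho}(C)\le\tau A_\varrho(C)$. If $\varrho\ge d_{\max}$, then $A_\varrho(C)=A(C)$.*

(ii) *If $|M|\ge N$, then $A(C)\le\nu(C,M)$. If $|M|\le N$, then $A_\varrho(C)\le\nu(C,M)+\varrho(N-|M|)$.*

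(iii) *We have $A_{d_{\min}}(H)\le\mathrm{opt}$.*

Part (iii) holds because, at penalty $d_{\min}$, each point pays either $0$ or $d_{\min}$. Thus $H$ minimizes $A_{d_{\min}}$, which is at most $A$.

**Definition 2.4 (Objective, schedule, and run.)** An *objective* $\Psi$ assigns to each solution $C$ a real number that depends only on the multiset $\{d(j,C): j\in P\}$, outliers included. A *schedule* is a sequence $\Psi_1,\dots,\Psi_T$ of objectives. It may be chosen knowing $n,k,m,p,d_{\min}$ and $d_{\max}$, but nothing else about the instance.

A *run* is a sequence of solutions $S_0=H,S_1,\dots,S_T$ such that, for $r=1,\dots,T$,

$$\Psi_r(S_r)\le\Psi_r(S_{r-1})\qquad\text{and}\qquad \Psi_r(S_r)\le\Psi_r(S')\ \text{ for all } S'\in\mathcal N_p(S_r).$$

Its *output* is a solution minimizing $A$ in $\bigcup_{r=0}^T\mathcal N_p(S_r)$. The *guarantee* of a schedule is the worst ratio of the cost of the output to $\mathrm{opt}$, over all instances and runs.

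Both the initial solution $H$ and the inspection of neighbors are taken from [Che08].

## 3 The algorithm

### 3.1 The algorithm PenaltySearch

The following is a simplified form of Chen's procedure, applied directly to the input. It has a growth factor $\tau\ge1$ and a tolerance $0\le\lambda<1/2$.

> **Algorithm** PenaltySearch$(p,\tau,T,\lambda)$
>
> 1. Let $S_0=H$.
> 2. For $r=1,\dots,T$, let $\varrho_r=\tau^r d_{\min}$ and start from $S=S_{r-1}$. While some $S'\in\mathcal N_p(S)$ has $A_{\varrho_r}(S')<(1-\lambda/k)A_{\varrho_r}(S)$, replace $S$ by $S'$. Call the final solution $S_r$.
> 3. Return a solution minimizing $A$ in $\bigcup_{r=0}^T\mathcal N_p(S_r)$.

For $\lambda=0$, this produces a run of the *penalty schedule* $A_{\varrho_1},\dots,A_{\varrho_T}$.

### 3.2 The results

**Theorem 3.1** *For all $p,T\ge1$, the penalty schedule with $\tau=\Phi^{1/(T+1)}$ has guarantee at most $(3+2/p)\Phi^{1/(T+1)}+2$. This holds for any candidate set $F$.*

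**Theorem 3.2** *For fixed $p\ge1$ and any $0<\varepsilon\le1$, PenaltySearch with suitable parameters computes a solution of cost at most $(5+2/p+\varepsilon)\mathrm{opt}$ in $O(\varepsilon^{-1}(kn)^{p+1}\log(n\Phi))$ time.*

**Theorem 3.3** *Let $1\le p<k$ and $T,G\ge1$ be integers, and let $\Phi\ge(2k^2G)^{T+1}$. Put*

$$N=2k^2(2k^2G)^T,\qquad n=(2T+2)N,\qquad m=n-N.$$

*For every schedule of $T$ objectives, there is an ultrametric instance with these parameters, $d_{\min}=1$ and $d_{\max}=\Phi$, on which some run has an output of cost at least $G\cdot\mathrm{opt}>0$.*

**Corollary 3.4** *For inputs of spread $\Phi$, the best guarantee achievable with $T$ objectives and $p$ swaps, in the worst case over $n,k,m$, lies between*

$$\frac{\Phi^{1/(T+1)}}{4(p+1)^2}\qquad\text{and}\qquad 7\,\Phi^{1/(T+1)}.$$

*Hence, for fixed $p$, a constant guarantee requires $\Omega(\log\Phi)$ objectives, and $O(\log\Phi)$ suffice.*

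*Proof:* The upper bound follows from Theorem 3.1. For the lower bound, let $k=p+1$ and $x=\Phi^{1/(T+1)}/(2k^2)$. By Theorem 3.3, the guarantee is at least $\max(1,\lfloor x\rfloor)\ge x/2$. ∎

If $\Phi=(2k^2G)^{T+1}$ in Theorem 3.3, then $\Phi\le n^2$ and $\log n=O(T\log(kG))$. So $\Omega(\log n)$ rounds are needed even under the assumption $\Phi=O(n^2)$ made in [Che08]. For $T=1$, we have $n=16k^4G$, and $S_1$ is an ordinary local optimum of cost at least $\frac{n}{16k^4}\mathrm{opt}$.

## 4 Intuition

**Intuition for the upper bound.** Chen compares the number of penalized points in a local optimum with that in a global optimum, and this comparison uses the special form of the instance. We bound the penalty cost directly. A local optimum either has penalty cost at most $(3+2/p)\mathrm{opt}$, or has a neighbor whose *true* cost exceeds that penalty cost by at most $2\,\mathrm{opt}$. The penalty cost grows by a factor of at most $\tau$ per round, so the first failure of the first alternative yields a good output.

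The standard swap analysis closes some medians more than once on average. Here this would incur a multiple of $m\varrho$, which is unrelated to $\mathrm{opt}$. We close each median at most once, and leave a few optimal medians unopened instead. These lie within distance $\varrho$ of the current solution. If many of their points paid the penalty, the current solution would already be good. Otherwise, little is lost by not opening them.

**Intuition for the lower bound.** We use $T+1$ families of instances, called levels. At each level, a cheap solution is formed by $k$ *target* clusters, and all other clusters are *decoys*. A decoy is either slightly too small or too expensive. These three kinds of cluster are modeled on an example of Yusu Wang [Che08, Appendix A].

Moving from decoys toward the targets may produce a multiset of distances that the decoys of that level cannot produce. However, we arrange that the decoys of *every other* level can produce it. An objective can therefore prefer this step to all decoys at no more than one level, and $T$ objectives must miss a level.

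## 5 Correctness of PenaltySearch

### 5.1 The analysis of the rounds

The following lemma is proved in Section 5.2.

**Lemma 5.1** *Let $S$ be a solution, $\omega=A_\varrho(S)$, and $\theta\ge0$. Suppose that $A_\varrho(S')\ge\omega-\theta$ for all $S'\in\mathcal N_p(S)$. Then at least one of the following holds:*

(i) $\omega\le(3+2/p)\mathrm{opt}+2k\theta$.

(ii) *Some $S'\in\mathcal N_p(S)$ has $A(S')\le\omega+2\,\mathrm{opt}$.*

**Lemma 5.2** *Suppose that $\tau^{T+1}\ge\Phi$, and let $\beta=(3+2/p)/(1-2\lambda)$. The output of PenaltySearch costs at most $(\tau\beta+2)\mathrm{opt}$. For $\lambda=0$, the same holds for every run of the penalty schedule.*

*Proof:* Let $\varrho_0=d_{\min}$ and $\omega_r=A_{\varrho_r}(S_r)$. By Observation 2.3, we have $\omega_0\le\mathrm{opt}$ and

$$\omega_r\le A_{\varrho_r}(S_{r-1})\le\tau\omega_{r-1}.$$

If $\omega_T\le\beta\,\mathrm{opt}$, then $A(S_T)=A_{\tau\varrho_T}(S_T)\le\tau\beta\,\mathrm{opt}$, since $\tau\varrho_T\ge d_{\max}$.

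Otherwise, let $r\ge1$ be the first index with $\omega_r>\beta\,\mathrm{opt}$. Then $\omega_r\le\tau\beta\,\mathrm{opt}$. Apply Lemma 5.1 to $S_r$ with $\theta=\lambda\omega_r/k$. Alternative (i) would give $\omega_r\le\beta\,\mathrm{opt}$. Therefore (ii) holds, and a neighbor of $S_r$ costs at most $(\tau\beta+2)\mathrm{opt}$. ∎

Theorem 3.1 is the case $\lambda=0$.

*Proof of Theorem 3.2:* Take $\tau=1+\varepsilon/20$, $\lambda=\varepsilon/40$, and the least $T\ge0$ with $\tau^{T+1}\ge\Phi$. Then $\tau/(1-2\lambda)\le1+\varepsilon/9$, and Lemma 5.2 gives the ratio.

The penalty cost starts at no more than $nd_{\min}$, and its nonzero values are at least $d_{\min}$. All the increases of the penalty together multiply it by at most $\tau^T\le\Phi$. Each swap multiplies it by less than $1-\lambda/k$. So there are $O(\varepsilon^{-1}k\log(n\Phi))$ scans of a neighborhood, counting the last scan of each round.

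A scan examines $O((kn)^p)$ solutions. After listing the $p+1$ nearest current medians of every point (all of them, if $k\le p$), each solution is evaluated in $O(n)$ time by selection. ∎

### 5.2 Proof of Lemma 5.1

#### 5.2.1 Notation and assumptions

We assume that (ii) fails, and prove (i).

For $j\in P$, let $\sigma(j)$ be a nearest median of $S$, and let $s_j=\min(d(j,S),\varrho)$. Let $U=\{j: d(j,S)<\varrho\}$ and $\Delta=N-|U|$. If $\Delta\le0$, then $A(S)=\omega$ and (ii) holds. So $\Delta>0$, and

$$\omega=\nu(S,U)+\varrho\Delta=\sum_{j\in P}s_j-m\varrho. \tag{1}$$

Let $O$ be an optimal solution, and let $Q$ be the set of $N$ points that it serves. For $j\in Q$, let $o(j)$ be its median in $O$, and let $o_j=d(j,o(j))$. If $S$ and $O$ share a median, we treat its two roles separately.

**Definition 5.3 (Capture and gain.)** A median $o\in O$ is *captured* if $d(o,S)<\varrho$. In this case, fix a nearest median $\eta(o)\in S$, which is said to *capture* $o$. Let $Q_c$ be the set of $j\in Q$ for which $o(j)$ is captured, and let $Q_f=Q\setminus Q_c$.

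The *gain* of $j\in Q$ is $g_j=s_j-\min(s_j,o_j)$. The gain of $o\in O$ is the total gain of its points. Finally, let

$$\mu=\sum_{j\in Q_c}\min(s_j,o_j)\le\mathrm{opt}.$$

Capturing only within a distance threshold follows Chen, and the next claim adapts [Che08, Lemma 6.22].

**Claim 5.4** *The total gain of the captured medians is at most $\omega-\mu$.*

*Proof:* Every $j\in Q_c$ has $d(j,S)\le\varrho+o_j$. If $|Q_c\setminus U|\ge\Delta$, then adding $\Delta$ of these points to $U$ shows that

$$A(S)\le\nu(S,U)+\varrho\Delta+\mathrm{opt}=\omega+\mathrm{opt},$$

and (ii) holds. Therefore $|Q_c\setminus U|<\Delta$, and so $\sum_{j\in Q_c}s_j\le\nu(S,U)+\varrho\Delta=\omega$. Subtracting $\mu$ proves the claim. ∎

#### 5.2.2 The test swaps

We modify the swaps of [AGK⁺04], in the nearest-median form of [GT08]. Call a median of $S$ *idle* if it captures nothing.

- If $s$ captures $q$ medians, with $1\le q\le p$, one swap opens all of them and closes $s$ and $q-1$ idle medians.
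- If $s$ captures $q>p$ medians, we *omit* one of least gain. Each of the other $q-1$ is opened in a swap of its own, which closes one idle median.
- Each uncaptured median of $O$ is opened in a swap of its own, which closes one idle median.

If $h$ medians of $S$ are not idle, these swaps require exactly $k-h$ idle medians. We can thus use each idle median once. There are at most $k$ swaps, and they have the following properties.

(P1) Each median of $S$ is closed at most once. Each median of $O$ that is not omitted is opened exactly once.

(P2) A swap that closes $\eta(o)$ opens $o$.

(P3) The omitted medians have total gain at most $(\omega-\mu)/(p+1)$, by Claim 5.4.

Fix a test swap, and let $S'$ be its result. If $|S'|<k$, restore closed medians until $|S'|=k$, so that $S'\in\mathcal N_p(S)$. Let $K$ consist of

- the points of $U\cap Q$,
- the points $j\in U\setminus Q$ for which $\sigma(j)$ is not closed, and
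- the points $j\in Q\setminus U$ for which $o(j)$ is opened.

Define $c_j=\min(d(j,S'),\varrho)$ for $j\in K$, and $c_j=\varrho$ for $j\notin K$. Let $e_j=2o_j$ for $j\in Q_c$, and $e_j=o_j$ for $j\in Q_f$. Below, $[\cdot]$ is the indicator of a condition.

**Claim 5.5** *For $j\notin Q$, we have $c_j-s_j\le(\varrho-s_j)[\sigma(j)\text{ is closed}]$. For $j\in Q$, we have*

$$c_j-s_j\le e_j\,[\sigma(j)\text{ is closed}]-g_j\,[o(j)\text{ is opened}].$$

*Proof:* We always have $c_j\le\varrho$. Moreover, $c_j\le s_j$ if $j\notin U$ or if $\sigma(j)$ is not closed. This proves the first statement. Now let $j\in Q$.

Suppose that $o(j)$ is opened, so that $j\in K$ and $c_j\le o_j$. If $o_j\le s_j$, then $c_j-s_j\le-g_j$. Otherwise $g_j=0$, and $c_j-s_j$ is at most $o_j\le e_j$ if $\sigma(j)$ is closed, and at most $0$ if it is not.

Suppose that $o(j)$ is not opened. Only the case where $j\in U$ and $\sigma(j)$ is closed needs an argument. Here $j\in K$ and $d(o(j),S)\le o_j+s_j$. If $j\in Q_c$, then $\eta(o(j))$ stays open by (P2), and

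$$c_j\le o_j+d(o(j),S)\le s_j+2o_j.$$

If $j\in Q_f$, then $c_j\le\varrho\le d(o(j),S)\le s_j+o_j$. ∎

**Claim 5.6** *Every test swap satisfies $\sum_{j\in P}(c_j-s_j)\ge-\theta$.*

*Proof:* Let $M=\{j: c_j<\varrho\}$. Then $M\subseteq K$, and $c_j=d(j,S')$ for $j\in M$. A point of $M\cap U\cap Q$ has $c_j\le s_j+2o_j$, by Claim 5.5. By the definition of $K$, a point of $M\setminus Q$ lies in $U$ and has $c_j\le s_j$, and a point of $M\setminus U$ lies in $Q$ and has $c_j\le o_j$. Hence

$$\nu(S',M)\le\nu(S,U)+2\,\mathrm{opt}\le\omega+2\,\mathrm{opt}.$$

If $|M|\ge N$, this gives alternative (ii). So $|M|<N$, and Observation 2.3 (ii) yields

$$\omega-\theta\le A_\varrho(S')\le\nu(S',M)+\varrho(N-|M|)=\sum_{j\in P}c_j-m\varrho.$$

The claim follows by subtracting Eq. (1). ∎

#### 5.2.3 Summing over the swaps

Sum Claim 5.6 over the test swaps. By Claim 5.5, (P1) and (P3),

$$-k\theta\le\sum_{j\notin Q}(\varrho-s_j)-\sum_{j\in Q}g_j+\frac{\omega-\mu}{p+1}+2\sum_{j\in Q_c}o_j+\sum_{j\in Q_f}o_j. \tag{2}$$

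There are exactly $m$ points outside $Q$. So, by Eq. (1),

$$\sum_{j\notin Q}(\varrho-s_j)-\sum_{j\in Q}g_j=-\omega+\sum_{j\in Q}\min(s_j,o_j)\le-(\omega-\mu)+\sum_{j\in Q_f}o_j.$$

Substituting into Eq. (2), we get $\frac{p}{p+1}(\omega-\mu)\le2\,\mathrm{opt}+k\theta$. Since $\mu\le\mathrm{opt}$,

$$\omega\le\mathrm{opt}+\Big(1+\frac1p\Big)(2\,\mathrm{opt}+k\theta)\le\Big(3+\frac2p\Big)\mathrm{opt}+2k\theta.$$

This proves Lemma 5.1. ∎

## 6 The lower bound

In this section, we prove Theorem 3.3.

### 6.1 Groups, signatures, and levels

**Definition 6.1 (Group and signature.)** For integers $1\le a\le t$, a *group of type $(a,t)$* consists of $t$ points. Of these, $a$ coincide and form its *core*, and all other distances in the group are $1$. Our instances are unions of groups, with distance $\Phi$ between points of different groups. They are thus ultrametric.

The *signature* of a solution $C$ is the pair $(a,t)$, where $a$ points are at distance $0$ from $C$, and $t$ points are at distance at most $1$ from $C$.

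A signature $(a,t)$ determines the multiset of distances: $a$ zeros, $t-a$ ones, and $n-t$ copies of $\Phi$. All our instances have the same $n,k,m,d_{\min}$ and $d_{\max}$. Each objective of the schedule is therefore one function $\Psi(a,t)$, common to all of them.

For each *level* $i=0,\dots,T$, let

$$\delta_i=k^{T-i},\qquad b_i=2k^T(2kG)^i,\qquad v_i=u-\delta_i,\qquad\text{where } u=kb_T=N/k.$$

Let $X_i=kGb_i=b_{i+1}/2$ for $i<T$, and let $X_T=\infty$. The following inequalities are immediate:

$$2\delta_i\le b_i\le u/2\quad\text{and}\quad kGb_i\le\Phi,\qquad\text{for } 0\le i\le T, \tag{3}$$

$$2k\delta_i\le X_i\quad\text{and}\quad kX_i\le u/2\le v_i,\qquad\text{for } 0\le i<T. \tag{4}$$

**Definition 6.2 (Decoy and target.)** A type $(a,t)$ is *admissible* at level $i$ if $a+t\le2v_i$. This implies $a\le v_i$. An admissible type is *short* if $t\le v_i$, and *costly* if $a\le v_i-X_i$. A *decoy* is a group of short or costly type. A *target* is a group of type $(u-b_i,u)$, which is admissible by Eq. (3).

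There are no costly types at level $T$.

**Definition 6.3 (The sets $D_i$ and $E_i$.)** Define the following sets of integer pairs:

$$D_i=\{(a,t): k\le a\le t,\ \ a+t\le2kv_i,\ \text{ and }\ (t\le kv_i\ \text{ or }\ a\le kv_i-X_i)\},$$

$$E_i=\{(a,t): k\le a\le t\le N-\delta_i,\ \ a\le N-b_i\}.$$

Both sets are finite, and both contain $(k,k)$.

### 6.2 Properties of the levels

**Claim 6.4** *Every $(a,t)\in D_i$ is the sum of the types of $k$ decoys of level $i$.*

*Proof:* Write $v=v_i$ and $X=X_i$. Let $a_h=\lfloor(a+h)/k\rfloor$, for $h=0,\dots,k-1$. These are positive integers with sum $a$. There are three cases.

(i) $t\le kv$. The types $(a_h,\lfloor(t+h)/k\rfloor)$ are short, and their sum is $(a,t)$.

(ii) $t>kv$ and $a\le k(v-X)$. Then $a_h\le v-X$ for all $h$. Since $kv<t\le2kv-a$, there are integers $t_h\in[v,2v-a_h]$ with sum $t$. The types $(a_h,t_h)$ are costly.

(iii) $t>kv$ and $k(v-X)<a\le kv-X$. Take $k-1$ copies of the short type $(v,v)$, together with

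$$\big(a-(k-1)v,\ t-(k-1)v\big).$$

The first coordinate of this pair exceeds $v-kX\ge0$, by Eq. (4), and is at most $v-X$. The second exceeds $v$, and their sum is at most $2v$. So the pair is a costly type. ∎

**Claim 6.5** *Consider an instance made of decoys and targets of level $i$. If a solution $C$ has a median in a decoy, then its signature lies in $D_i\cup E_i$, and $A(C)\ge kGb_i$.*

*Proof:* Let $(a,t)$ be the signature. The medians are $k$ points of $P$, so $k\le a\le t$.

A group of type $(a',t')$ containing $q\ge1$ medians contributes $t'$ to $t$, and at most $a'+q-1$ to $a$. Thus $(a,t)$ is bounded coordinatewise by a sum of $k$ *terms*: the type of each group that $C$ meets, and the pair $(1,0)$ for each further median. Every term has first coordinate at most $v_i$, and coordinate sum at most $2v_i$. In particular, $a+t\le2kv_i$.

If $C$ meets a costly group, then $a\le kv_i-X_i$, and the signature is in $D_i$. Moreover, $A(C)\ge N-a\ge X_i=kGb_i$.

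If $C$ meets only short groups, then $t\le kv_i$, and the signature is in $D_i$.

Otherwise, $C$ meets a target and a short group, and every group it meets has at most $u$ points. Then $a\le N-b_i$ and $t\le N-\delta_i$, so the signature is in $E_i$.

In the last two cases $t<N$, and hence $A(C)\ge\Phi\ge kGb_i$, by Eq. (3). ∎

**Claim 6.6** *If $i\ne\ell$, then $E_i\subseteq D_\ell$.*

*Proof:* Let $(a,t)\in E_i$, and note that $kv_\ell=N-k\delta_\ell$.

If $\ell>i$, then $\delta_i\ge k\delta_\ell$. Thus $a\le t\le kv_\ell$, and $(a,t)\in D_\ell$.

If $\ell<i$, then $b_i\ge2X_\ell\ge X_\ell+2k\delta_\ell$, by Eq. (4). Therefore $a\le N-b_i\le kv_\ell-X_\ell$ and $a+t\le2N-b_i\le2kv_\ell$, as required. ∎

We say that an objective $\Psi$ *exposes* level $i$ if $\min_{E_i}\Psi<\min_{D_i}\Psi$.

**Lemma 6.7** *An objective exposes at most one level.*

*Proof:* If $\Psi$ exposes two levels $i\ne\ell$, then Claim 6.6 gives the contradiction

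$$\min_{E_i}\Psi<\min_{D_i}\Psi\le\min_{E_\ell}\Psi<\min_{D_\ell}\Psi\le\min_{E_i}\Psi.\qquad∎$$

### 6.3 Proof of Theorem 3.3

There are $T$ objectives and $T+1$ levels. By Lemma 6.7, some level $i$ is exposed by none of the objectives. For $r=1,\dots,T$, let $\pi_r$ minimize $\Psi_r$ over $D_i$. By the choice of $i$, it also minimizes $\Psi_r$ over $D_i\cup E_i$.

The instance consists of the following groups of level $i$:

- $k$ targets;
- $k$ decoys of type $(v_i,v_i)$;
- for each $r$, a family of $k$ decoys whose types sum to $\pi_r$, given by Claim 6.4;
- as many decoys of type $(1,1)$ as are needed to reach $n$ points.

The first three items use at most $N+N+2TN=n$ points, so the instance is well defined. It has $d_{\min}=1$ and $d_{\max}=\Phi$.

Placing a median in the core of each target shows that $\mathrm{opt}\le kb_i$. By the bound on the terms in the proof of Claim 6.5, every solution has at most $kv_i<N$ points at distance zero. Hence $\mathrm{opt}>0$. The value $kv_i$ is attained only by the solutions that meet $k$ groups of type $(v_i,v_i)$. Thus $S_0=H$ has all its medians in decoys, and its signature is $(kv_i,kv_i)\in D_i$.

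For $r\ge1$, let $S_r$ contain one core point from each group of the $r$th family. Its signature is $\pi_r$. Since $p<k$, every neighbor of any of $S_0,\dots,S_T$ keeps a median in a decoy. By Claim 6.5, its signature lies in $D_i\cup E_i$. So $\Psi_r(S_r)$ is no larger than the value of $\Psi_r$ at $S_{r-1}$ or at any neighbor of $S_r$. That is, $S_0,\dots,S_T$ is a run.

By Claim 6.5 again, its output costs at least $kGb_i\ge G\cdot\mathrm{opt}$. ∎

**Remark 6.8** The objective of [CGH⁺22] also uses the distance from each point to its second nearest median. If $F$ may be a proper subset of $P$, Theorem 3.3 extends to all objectives that depend on the multiset of the points' sorted lists of distances to the $k$ medians. To see this, keep a single core point of each group as a candidate. Every entry of a list after the first is then $\Phi$, so the signature still determines the objective, and the proof is unchanged.

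## 7 Conclusions

We determined, up to a constant factor, what $T$ rounds of local search with a fixed swap size can guarantee for $k$-median with outliers. Geometrically increasing penalties are optimal for every $T$, and they give a constant factor approximation with no other algorithmic ingredient.

The lower bound is specific to the model of Definition 2.4. It does not cover objectives that are given an estimate of $\mathrm{opt}$, that depend on the outcome of earlier rounds, or that see which points share a median. It also lets a round return any local optimum that is no worse than its starting point, whether or not a particular pivoting rule would reach it. We do not know whether a single objective that sees the clusters can have a constant locality gap. Nor do we know whether the additive $2$ in Theorem 3.1 can be removed, which would match the ratio $3+2/p$ known without outliers.
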